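\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Kset}{\mathfrak{K}}
\newcommand{\Nset}{\mathfrak{N}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vol}{\operatorname{vol}}

\title{Compressed Anomaly Detection with Stored Sensing Matrices:\\ A Water-Filling Law for the Number of Time-Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $N$ independent random variables, $K$ of which follow an anomalous distribution, observed through $M$ linear combinations per time-step. Guarantees for finding the anomalies usually rely on a new sensing matrix at every step. We ask how many time-steps are needed when only $L$ matrices, chosen as well as possible, can be stored and reused. For fixed $K,L,M$, sub-Gaussian distributions and a smooth prevalent distribution, we show that the answer is $N^{\tau}$ up to constant factors. The exponent $\tau$ solves a water-filling equation over all the orders at which the cumulants of the two distributions differ. Gaussian matrices attain this rate, and no other design improves it. When $K$ grows, there are exactly two behaviors. The exponent is of order $K$ if the distributions differ by a shift or an added Gaussian, and of order $K^{1/(M+1)}$ for every other pair.
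\end{abstract}

\section{Introduction}
\label{sec:intro}

Anomaly detection from mixed observations arises when many data streams can be monitored only through a few aggregates, as in network tomography and spectrum sensing. We work in the model of Durgin et al.~\cite{DGH}, which builds on the compressed hypothesis testing of Cho, Xu and Lai~\cite{CXL}. A random vector $X=(X_1,\dots,X_N)$ has independent entries. Those indexed by an unknown set $\Kset$ of size $K$ follow the \emph{anomalous distribution} $\calD_2$, and the others follow the \emph{prevalent distribution} $\calD_1$. The task is to find $\Kset$ from
\[
y_t=\phi_t\,x_{(\centerdot,t)}\in\R^M,\qquad 1\le t\le T,
\]
where the $x_{(\centerdot,t)}$ are independent realizations of $X$ and the $\phi_t$ are known $M\times N$ matrices.

In \cite{DGH} a new Gaussian matrix is drawn at every step, and two algorithms are shown to succeed as $T\to\infty$ for Gaussian $\calD_1,\calD_2$, even with $M=1$. The authors point out that all these matrices have to be kept, and they suggest looking for designs that need less memory. We study the price of such a saving. Suppose that only $L$ matrices can be stored, for example $L=1$ because the mixing is built into hardware. How many time-steps are needed with the best choice of these matrices?

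The closest earlier result is \cite[Theorem III.1]{CXL}. For one fixed sensing vector, it bounds $T$ by $O(K\log N)$ divided by the smallest Chernoff information between two hypotheses. The order of that minimum, for a given design or for the best one, is what our question requires. Most other work concerns sparse signals in noise. With new matrices at every step, the trade-off between $M$ and $T$ was found by Ramesh, Murthy and Tyagi~\cite{RMT}. With a fixed matrix, support recovery has been studied through Gaussian hypothesis testing~\cite{TN} and multiple-access channels~\cite{JKR}, and covariance methods handle $K$ up to about $M^2$ \cite{PV,FHJC}. It is classical that higher cumulants resolve more non-Gaussian sources than covariances do \cite{PF,SR}. Anderson et al.~\cite{ABGRV} proved stretched-exponential lower bounds for low-dimensional mixtures and independent component analysis, using sources constructed for the purpose. We know of no earlier determination of the optimal $T$ for a general pair $\calD_1,\calD_2$ and a bounded number of stored rows.

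The answer can be guessed by counting digits. Let $R$ be the set of orders at which the cumulants of $\calD_1$ and $\calD_2$ differ. A joint cumulant of $y_t$ of order $r\in R$ can be estimated to within about $N^{r/2}/\sqrt T$. At $T=N^\tau$ it should therefore supply $(\tau-r)_+/2$ digits in base $N$, while naming $\Kset$ takes $K$ digits. This suggests the equation
\begin{equation}
L\sum_{r\in R}\binom{M+r-1}{r}(\tau-r)_+=2K. \label{eq:wf}
\end{equation}
For small $K$, a correction is needed because the cumulants satisfy algebraic relations.

\subsection{Contributions}
Let $T^*$ be the least number of time-steps over all designs and all estimators. Under the assumptions in Section~\ref{sec:method}, we prove the following.
\begin{enumerate}
\item For fixed $K,L,M$, we have $T^*\asymp N^\tau$, where $\tau$ solves the corrected form of \eqref{eq:wf} (Theorem~\ref{thm:fixed}). The correction vanishes for large $K$.
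\item For fixed $L,M$ and $K\le N^{1-\varepsilon}$, we have $\log T^*\asymp K\log N$ if $R\subseteq\{1,2\}$, and $\log T^*\asymp K^{1/(M+1)}\log N$ otherwise. Theorem~\ref{thm:dich} also allows $L$ and $M$ to grow.
\item For fixed $L,M$ and $K=N^{o(1)}$, we have $\log T^*\sim\tau\log N$, provided that the nonzero cumulant differences stay away from zero (Theorem~\ref{thm:sharp}).
\end{enumerate}
Thus, once the matrices are reused, the Gaussian pairs analyzed in \cite{DGH} belong to the hardest class.

\subsection{Organization}
Section~\ref{sec:method} defines the exponent, describes the algorithm and proves the guarantees. Section~\ref{sec:examples} evaluates the exponent in examples, and Section~\ref{sec:conclusion} concludes. The appendix lists the notation.

\section{Method}
\label{sec:method}

We assume throughout that $\calD_1$ and $\calD_2$ are distinct, known and sub-Gaussian, and that $\calD_1$ has an absolutely continuous density $f$ with finite Fisher information $J=\int (f')^2/f$. Some smoothness is necessary: if both distributions are finitely supported, one generic row reveals $x_{(\centerdot,t)}$ exactly.

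Unprimed constants $C,c,C_0,\dots$ are positive and depend only on $\calD_1,\calD_2$. Primed constants may also depend on parameters that have been declared fixed. Unnumbered constants may change from line to line. We write $\Nset=\{1,\dots,N\}$ and take $1\le K<N$.

\begin{definition}[Stored matrices]
A \emph{bank} is a list of matrices $\phi^1,\dots,\phi^L\in\R^{M\times N}$, used in turn: $\phi_t=\phi^\ell$ when $t\equiv\ell\pmod L$. A \emph{Gaussian bank} has i.i.d.\ $\calN(0,1)$ entries. We let $T^*$ be the least $T\ge1$ for which some bank and some estimator recover a uniformly random $K$-set $\Kset\subset\Nset$ with probability at least $0.9$.
\end{definition}

By averaging, allowing a random bank does not change $T^*$. Let $\kappa_r$ denote the $r$-th cumulant, and put
\[
\Delta_r=\kappa_r(\calD_2)-\kappa_r(\calD_1),\qquad R=\{r\ge1:\Delta_r\ne0\},\qquad r_0=\min R.
\]
The set $R$ is nonempty because sub-Gaussian laws are determined by their moments. We call the pair \emph{Gaussian-type} if $R\subseteq\{1,2\}$. Equivalently, one law is obtained from the other by adding an independent Gaussian variable, possibly a constant.

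A \emph{feature} is a pair $a=(\ell,\alpha)$, where $1\le\ell\le L$ and $\alpha\in\mathbb N_0^M$ is a multi-index with $|\alpha|\in R$. Its \emph{order} is $|a|=|\alpha|$. With $\phi^\ell_n$ denoting the $n$-th column of $\phi^\ell$, let $p_a(S)=\sum_{n\in S}(\phi^\ell_n)^\alpha$. By independence, the joint cumulant of $\phi^\ell X$ indexed by $\alpha$ is
\begin{equation}
\kappa_a=\kappa_{|a|}(\calD_1)\,p_a(\Nset)+\Delta_{|a|}\,p_a(\Kset). \label{eq:cum}
\end{equation}

\begin{definition}[Water level]
Let $d(s)$ be the number of $\alpha\in\mathbb N_0^M$ with $|\alpha|\in R$ and $|\alpha|<s$. Let $\rho_k(s)$ be the generic rank of the Jacobian of the corresponding $d(s)$ polynomials $z_1^\alpha+\dots+z_k^\alpha$ in $z_1,\dots,z_k\in\R^M$. Define $\tau(k)$ and $\tau_0(k)$ by
\[
L\int_0^{\tau(k)}\rho_k(s)\,ds=2k,\qquad L\int_0^{\tau_0(k)}d(s)\,ds=2k.
\]
\end{definition}

So $\tau_0(K)$ solves \eqref{eq:wf}, while $\tau(K)$ counts only algebraically independent cumulants. Since $1\le\rho_k(s)\le d(s)$ for $s>r_0$,
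\begin{equation}
r_0<\tau_0(k)\le\tau(k)\le r_0+2k/L. \label{eq:range}
\end{equation}

\subsection{Algorithm}

Algorithm~\ref{alg:cm} estimates the power sums $p_a(\Kset)$ through \eqref{eq:cum}. It then finds the set that fits them best, weighting each order by the accuracy with which it can be estimated.

\begin{algorithm}[h]
\caption{Cumulant matching}
\label{alg:cm}
\begin{algorithmic}[1]
\State \textbf{Input:} $y_1,\dots,y_T$, the bank, $K$, and a finite set $\calA$ of features.
\State \textbf{Output:} $\widehat\Kset$.
\For{$a=(\ell,\alpha)\in\calA$}
\State Let $\widehat\kappa_a$ be the $\alpha$-cumulant of the empirical distribution of the $y_t$ with $t\equiv\ell\pmod L$.
\State Set $\widehat p_a=\big(\widehat\kappa_a-\kappa_{|a|}(\calD_1)p_a(\Nset)\big)/\Delta_{|a|}$.
\EndFor
\State \textbf{return} a $K$-set $\widehat\Kset$ minimizing $\max_{a\in\calA}N^{-|a|/2}|\widehat p_a-p_a(\widehat\Kset)|$.
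\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Guarantees}

We begin with two facts about ranks and cumulants. We then analyze the algorithm, prove a lower bound for arbitrary banks, and combine the two.

\subsubsection{Ranks and cumulants}

\begin{lemma}\label{lem:rank}
We have $\rho_k(s)\ge\min\{k,d(s)\}$, and $\rho_j(s)\ge(j/k)\rho_k(s)$ for $j\le k$.
\end{lemma}

\begin{proof}
Let $V(z)=(z^\alpha)_\alpha\in\R^{d(s)}$, and let $E_z$ be the span of the partial derivatives of $V$ at $z$. Then $\rho_k(s)=\dim(E_{z_1}+\dots+E_{z_k})$ for generic $z_i$. If $\xi\ne0$ is orthogonal to this sum, the polynomial $\langle\xi,V\rangle$ is nonconstant, so $\xi$ is not orthogonal to every $E_z$. Hence $\rho_k(s)$ increases strictly with $k$ until it reaches $d(s)$. Adding $E_z$ to a larger subspace gains no more dimensions than adding it to a smaller one. So $\rho_k(s)$ is concave in $k$, and $\rho_0(s)=0$ gives the second claim.
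\end{proof}

The next lemma is the source of the dichotomy. It is a quantitative relative of Marcinkiewicz's theorem that only Gaussian laws have finitely many nonzero cumulants.

\begin{lemma}\label{lem:cum}
We have $|\Delta_r|\le C_0^r\,r!$ for all $r$. If the pair is not Gaussian-type, there are an integer $g$ and a constant $c$ such that any $g$ consecutive positive integers include an $r$ with $|\Delta_r|\ge c$.
\end{lemma}

\begin{proof}
The moment generating functions $G_1,G_2$ are entire of order at most $2$. The function $F=G_2'/G_2-G_1'/G_1$ is meromorphic with simple poles, and near $0$ it equals $\sum_{r\ge1}\Delta_r\zeta^{r-1}/(r-1)!$. Cauchy's estimate gives the first claim.

If $F$ has no pole, then $G_1$ and $G_2$ have the same zeros with multiplicity. Hadamard's factorization theorem shows that $G_2/G_1$ is the exponential of a polynomial of degree at most $2$, so the pair is Gaussian-type.

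Otherwise let $\zeta_1,\dots,\zeta_h$ be the poles of least modulus $\varrho$, with residues $n_i\ne0$, and put $\omega_i=\varrho/\zeta_i$. Subtracting their principal parts leaves a function holomorphic in a larger disc. Hence
\[
\varrho^r\Delta_r/(r-1)!=-\sum_{i=1}^h n_i\omega_i^r+o(1).
\]
The Vandermonde matrix $(\omega_i^t)_{0\le t<h,\,1\le i\le h}$ is invertible, and the norm of $(n_i\omega_i^r)_i$ does not depend on $r$. So the sum has modulus at least $c$ at one of any $h$ consecutive values of $r$. Since $(r-1)!/\varrho^r\to\infty$, the claim holds with $g=h$ for windows that start far enough out. Enlarging $g$ covers the others.
\end{proof}

\subsubsection{Upper bound for Gaussian banks}

In this part, $\sigma>1$ exceeds the order of every feature in $\calA$, and $\Gamma=2KLM\sigma$.

\begin{lemma}\label{lem:est}
Take a Gaussian bank, a fixed $\Kset$ and $T\ge\Gamma^{C\sigma}$. With probability at least $0.98$,
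\[
\max_{a\in\calA}N^{-|a|/2}|\widehat\kappa_a-\kappa_a|\le\Gamma^{C\sigma}T^{-1/2}.
\]
\end{lemma}

\begin{proof}
With probability at least $0.99$, the squares of all entries of the bank sum to at most $100LMN$. Fix such a bank, and let $\widetilde Y=N^{-1/2}\phi^\ell(X-\kappa_1(\calD_1)\mathbf 1)$. The quantities to be bounded are the errors of the empirical cumulants of $\widetilde Y$. Each coordinate of $\widetilde Y$ has mean $O(\sqrt{KLM})$ and, after centering, sub-Gaussian norm $O(\sqrt{LM})$. H\"older's inequality gives $\|\widetilde Y^\alpha\|_{L^2}\le\Gamma^{C|\alpha|}$ for all $|\alpha|<\sigma$.

There are at most $L(M+1)^\sigma$ such moments, and each matrix is used at least $T/(2L)$ times. By Chebyshev's inequality, with probability at least $0.99$ all these empirical moments have error at most $\Gamma^{C\sigma}T^{-1/2}$. This is at most $1$ by the assumption on $T$. A cumulant of order $r$ is a sum of at most $r^r$ products of moments. Each product has total order $r$ and a coefficient of modulus at most $r!$. Replacing the factors one at a time proves the bound.
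\end{proof}

To separate different sets, we need many power sums to be jointly spread out. We use the Carbery--Wright inequality \cite[Theorem 8]{CW}: if $h\ne0$ is a polynomial of degree at most $r$ in a standard Gaussian vector, then $\Pr(|h|\le u\|h\|_{L^2})\le Cr\,u^{1/r}$ for all $u>0$, with $C$ absolute.

\begin{lemma}\label{lem:spread}
Let the coordinates of $V:\R^q\to\R^D$ be distinct nonconstant monomials of degree at most $r$. Let $\nu$ be the law of $V(z_1)+\dots+V(z_j)$ for independent standard Gaussian vectors $z_i$.
\begin{enumerate}
\item[(a)] If the Jacobian of this sum has generic rank $D$, then $\nu$ is absolutely continuous.
\item[(b)] If $j\ge D$ and $0<\theta<1$, then every Borel set $E$ satisfies
\[
\nu(E)\le 2^j\theta^{\,j-D+1}+(Cjqr/\theta)^{3rD}\vol(E).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $D$ of the $jq$ scalar variables, let $\mathcal M$ be the corresponding minor of the Jacobian, and condition on the other variables. By B\'ezout's theorem, each value of the sum has at most $r^D$ preimages with $\mathcal M\ne0$. The Gaussian density is at most $1$, so the area formula gives, for every $\eta>0$,
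\begin{equation}
\Pr\Big(\sum_iV(z_i)\in E,\ |\mathcal M|\ge\eta^D\Big)\le(r/\eta)^D\vol(E). \label{eq:area}
\end{equation}
For (a), take a minor that is not identically zero, let $E$ be a null set, and let $\eta\to0$.

For (b), consider a polynomial $h$ of degree at most $r$ on $\R^q$. Its expansion in orthonormal Hermite polynomials has at most $(q+1)^r$ terms, and these polynomials have monomial coefficients of modulus at most $\sqrt{r!}$. So every coefficient of $h$ has modulus at most $((q+1)r)^{r/2}\|h\|_{L^2}$. A unit vector $\xi\in\R^D$ has an entry of modulus at least $D^{-1/2}\ge(q+1)^{-r/2}$. Hence some first partial derivative of $\langle\xi,V\rangle$ has $L^2$ norm at least $((q+1)r)^{-r}$. By Carbery--Wright, this derivative has modulus at least
\[
\eta=\big(\theta/(C(q+1)r^2)\big)^r
\]
with probability at least $1-\theta$.

Now reveal $z_1,\dots,z_j$ in turn, and select columns of the Jacobian until $D$ have been selected. Before revealing $z_i$, choose a unit vector $\xi$ orthogonal to the selected columns, and choose a partial derivative as above. If its modulus at $z_i$ is at least $\eta$, select the corresponding column. Each attempt fails with conditional probability at most $\theta$. So the probability of ending with fewer than $D$ columns is at most $2^j\theta^{j-D+1}$.

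Each selected column is at distance at least $\eta$ from the span of the earlier ones, so $D$ of them give a minor of modulus at least $\eta^D$. Summing \eqref{eq:area} over the at most $(jq)^D$ minors proves (b).
\end{proof}

\begin{proposition}\label{prop:upper}
For a Gaussian bank and any fixed $\Kset$, Algorithm~\ref{alg:cm} succeeds with probability at least $0.9$ in each of the following cases.
\begin{enumerate}
\item[(a)] The parameters $K,L,M$ are fixed, $\calA$ consists of all features of order less than $\sigma=\tau(K)$, and $T\ge C'N^\sigma$.
\item[(b)] We have $|\calA|\le\lceil K/2\rceil$, $\sum_{a\in\calA}(\sigma-|a|)\ge2K$ and $T\ge\delta^{-2}\Gamma^{C\sigma}N^\sigma$, where $\delta=\min\{1,\min_{a\in\calA}|\Delta_{|a|}|\}$.
\end{enumerate}
\end{proposition}

\begin{proof}
In both cases we will choose, for $1\le j\le K$, a set $\calA_j\subseteq\calA$ of size $D_j$ with
\begin{equation}
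\sum_{a\in\calA_j}(\sigma-|a|)\ge2j. \label{eq:budget}
\end{equation}
It serves to exclude competitors that replace $j$ elements of $\Kset$. Let $\nu_j$ be the law of $p^{(j)}(U)=(p_a(U))_{a\in\calA_j}$ for a fixed $j$-set $U$. After stacking the columns of the bank, this is a law as in Lemma~\ref{lem:spread}, with $q=LM$ and $r\le\sigma$.

For $0<\gamma<1$, let $\calB_j$ be the box $\{w:|w_a|\le\gamma N^{(|a|-\sigma)/2}\text{ for }a\in\calA_j\}$. By \eqref{eq:budget}, $\vol(\calB_j)\le(2\gamma)^{D_j}N^{-j}$. Put
\[
E_j=\{w:\nu_j(w+\calB_j)>(200KN)^{-j}\}.
\]
Since $\int\nu_j(w+\calB_j)\,dw=\vol(\calB_j)$, we have
\begin{equation}
\vol(E_j)\le(200K)^j(2\gamma)^{D_j}. \label{eq:vol}
\end{equation}
We will choose $\gamma$ so that
\begin{equation}
\nu_j(E_j)\le2(200K)^{-j}\qquad(1\le j\le K). \label{eq:rare}
\end{equation}

Assume this has been done. Every $K$-set $S\ne\Kset$ has the form $(\Kset\setminus U)\cup U'$, with $U\subseteq\Kset$, $U'\cap\Kset=\emptyset$ and $|U|=|U'|=j\ge1$. There are at most $K^j$ choices of $U$ and $N^j$ choices of $U'$. The vectors $p^{(j)}(U)$ and $p^{(j)}(U')$ are independent with law $\nu_j$. Hence the probability that $p^{(j)}(U')\in p^{(j)}(U)+\calB_j$ for some $j,U,U'$ is at most
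\[
\sum_{j=1}^K K^j\big(\nu_j(E_j)+N^j(200KN)^{-j}\big)\le3/199.
\]
Outside this event, every $S\ne\Kset$ satisfies $\max_{a\in\calA}N^{-|a|/2}|p_a(S)-p_a(\Kset)|>\gamma N^{-\sigma/2}$. By Lemma~\ref{lem:est}, with probability at least $0.98$ the error of $\widehat p$ in the same norm is at most half of this bound, provided that
\[
T\ge(\delta\gamma)^{-2}\Gamma^{C\sigma}N^\sigma .
\]
The algorithm then returns $\Kset$. It remains to choose $\calA_j$ and $\gamma$.

\smallskip\noindent\textbf{Case (a).}
Go through the multi-indices of order in $R\cap[1,\sigma)$, by increasing order. Keep $\alpha$ if the gradient of $z_1^\alpha+\dots+z_j^\alpha$ is generically independent of those already kept. Let $\calA_j$ consist of all $(\ell,\alpha)$ with $\alpha$ kept. The sum in \eqref{eq:budget} equals $L\int_0^\sigma\rho_j$, which is at least $2j$ by Lemma~\ref{lem:rank}. The Jacobian is block diagonal in $\ell$ and has generic rank $D_j$, so $\nu_j$ is absolutely continuous. It does not depend on $N$. By \eqref{eq:vol}, a small $\gamma$ independent of $N$ gives \eqref{eq:rare}.

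\smallskip\noindent\textbf{Case (b).}
Let $\calA_j$ consist of the $D_j=\lceil j|\calA|/K\rceil$ features of lowest order. Then \eqref{eq:budget} holds, and in particular $2j\le\sigma D_j$. Also $D_j\le j$ and $j-D_j+1\ge j/3$, because $|\calA|\le2K/3$ unless $K=1$. Apply Lemma~\ref{lem:spread}(b) with $\theta=(400K)^{-3}$. By \eqref{eq:vol},
\[
\nu_j(E_j)\le(200K)^{-j}+\Gamma^{C\sigma D_j}(200K)^j(2\gamma)^{D_j}.
\]
Since $2j\le\sigma D_j$, taking $\gamma=\Gamma^{-C\sigma}$ with a larger $C$ gives \eqref{eq:rare}.
\end{proof}

\subsubsection{Lower bound for every bank}

Two laws with many nearly equal moments become close after Gaussian smoothing, as is familiar from mixture models (see, e.g., \cite{HP}). Here the smoothing has to come from the prevalent variables. They need not be Gaussian, and their columns may have very different sizes and directions, so no central limit theorem is available.

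Fix a matrix $\phi$ with columns $\phi_n$. A \emph{block} is a set of at most $M$ indices. It \emph{dominates} $u\in\R^M$ if $u$ is a combination of its columns with coefficients in $[-1,1]$. Every set of columns contains a block that dominates all of them: choose among them a basis of their span of maximal volume, and apply Cramer's rule. This is the barycentric spanner of \cite{AK}.

Many dominating blocks provide the smoothing we need. The first step below is Stam's averaging of scores~\cite{Stam}, used once for each derivative; see \cite{Bobkov} for related higher-order inequalities. We write $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$.

\begin{lemma}\label{lem:pair}
There is a constant $c_1$ with the following property. Let $S,S'$ be $k$-sets disjoint from a set $Q$, and let $u_1,\dots,u_M\in\R^M$. Suppose that there are $B$ disjoint blocks outside $Q\cup S\cup S'$, each dominating every $u_i$. Suppose also that $\phi_n=\sum_iv_{n,i}u_i$ with $v_n\in[-1,1]^M$ for $n\in S\cup S'$. Let
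\[
1<\sigma\le r_0+2k,\qquad 16\le\Theta\le\frac{c_1B}{M^3k},\qquad \Theta^{\sigma-1}\ge k^2.
\]
Put $b_\alpha=\sum_{n\in S'}v_n^\alpha-\sum_{n\in S}v_n^\alpha$, and assume that
\begin{equation}
|b_\alpha|\le4k\,\Theta^{(|\alpha|-\sigma)/2} \label{eq:close}
\end{equation}
whenever $|\alpha|\in R$ and $|\alpha|<\sigma$. Then the laws $P,P'$ of $\phi X$ under the anomaly sets $Q\cup S$ and $Q\cup S'$ satisfy $H^2(P,P')\le66k^2\Theta^{-\sigma}$.
\end{lemma}

\begin{proof}
Since $|b_\alpha|\le2k$, the bound \eqref{eq:close} also holds for $|\alpha|\ge\sigma$. If $1\in R$, it gives $|b_\alpha|\le4$ for $|\alpha|=1$. Let $m=\lceil2\sigma\rceil$, so that $m\le C_1k$ with $C_1=2r_0+5$. For small $c_1$ we have $m\le B$.

Let $w_0$ be the mean of $\sum_{n\in S\cup S'}X_nv_n$ under the first hypothesis. Let $W$ and $W'$ denote this sum minus $w_0$ under the two hypotheses. With $\mathsf U=[u_1,\dots,u_M]$, the two observations are $Z+\mathsf UW$ and $Z+\mathsf UW'$. Here $Z=\mathsf Uw_0+\sum_{n\notin S\cup S'}X_n\phi_n$ has the same law in both cases and is independent of $W,W'$. For $\psi\in C_c^\infty(\R^M)$, set $h(w)=\E\psi(Z+\mathsf Uw)$.

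\smallskip\noindent\textbf{Derivatives of $h$.}
Form $m$ disjoint groups of $e=\lfloor B/m\rfloor$ blocks. Averaging over the blocks of one group gives $u_i=\sum_nt_n\phi_n$, with at most $eM$ terms and $|t_n|\le1/e$. Integrate by parts in the variables of this group, all of which follow $\calD_1$. This replaces a derivative of $\psi$ in the direction $u_i$ by the factor $-\sum_nt_n(f'/f)(X_n)$. The scores are independent and centered, so this factor has second moment at most $JM/e\le\lambda^2$, where $\lambda^2=2JMm/B$.

Using a different group for each derivative, we obtain
\[
\partial^\alpha h(w)=\E[\psi(Z+\mathsf Uw)\Sigma_\alpha]\qquad(|\alpha|\le m),
\]
where $\Sigma_\alpha$ is a product of $|\alpha|$ independent factors of this kind. Therefore
\begin{equation}
|\E\,\partial^\alpha h(W)|\le\lambda^{|\alpha|}\|\psi\|_{L^2(P)},\qquad \|\partial^\alpha h\|_\infty\le\lambda^{|\alpha|}\|\psi\|_\infty. \label{eq:der}
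\end{equation}

\smallskip\noindent\textbf{Comparison of moments.}
Near $\zeta=0$, define $e_\alpha$ by
\[
\frac{\E \exp\langle\zeta,W'\rangle}{\E \exp\langle\zeta,W\rangle}
=\exp\Big(\sum_{\alpha\ne0}\Delta_{|\alpha|}b_\alpha\frac{\zeta^\alpha}{\alpha!}\Big)=\sum_\alpha e_\alpha\zeta^\alpha .
\]
Then $e_0=1$. Comparing coefficients shows that every polynomial $\pi$ of degree less than $m$ satisfies
\begin{equation}
\E\pi(W')=\sum_{|\alpha|<m}e_\alpha\,\E\,\partial^\alpha\pi(W). \label{eq:poly}
\end{equation}
By Lemma~\ref{lem:cum} and the identity $\sum_{|\alpha|=r}r!/\alpha!=M^r$, for $t>0$ we have
\[
\sum_\alpha|e_\alpha|t^{|\alpha|}\le\exp\Psi(t),\qquad \Psi(t)=\sum_{r\in R}(C_0Mt)^r\max_{|\alpha|=r}|b_\alpha|.
\]
We use two values of $t$. For small $c_1$ we have $C_0M\lambda\le\frac12\Theta^{-1/2}$. So \eqref{eq:close} gives $\Psi(\lambda)\le\epsilon$, where $\epsilon=4k\Theta^{-\sigma/2}\le1$, and hence
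\begin{equation}
\sum_{\alpha\ne0}|e_\alpha|\lambda^{|\alpha|}\le2\epsilon. \label{eq:small}
\end{equation}
Next let $\beta=(2C_0M)^{-1}(m/(C_1k))^{1/2}$, so that $C_0M\beta\le\frac12$. Then $\Psi(\beta)\le2+4k(C_0M\beta)^2\le2+m$. Each coordinate of $W$ or $W'$ has mean of modulus at most $4|\Delta_1|$, and is sub-Gaussian with variance parameter $Ck$. By convexity, $\exp(\beta\|w\|_1)\le M^{-1}\sum_i\exp(M\beta|w_i|)$. It follows that
\begin{equation}
\sum_\alpha|e_\alpha|\beta^{|\alpha|}\le C^m,\qquad \E \exp(\beta\|W\|_1)\le C^m,\qquad \E \exp(\beta\|W'\|_1)\le C^m. \label{eq:big}
\end{equation}

\smallskip\noindent\textbf{Taylor remainder.}
Write $h=\pi+\widetilde h$, where $\pi$ is the Taylor polynomial of degree $m-1$ at $0$. For $|\alpha|<m$, \eqref{eq:der} gives
\[
|\partial^\alpha\widetilde h(w)|\le\lambda^m\|\psi\|_\infty\frac{\|w\|_1^{m-|\alpha|}}{(m-|\alpha|)!}
\le(\lambda/\beta)^m\beta^{|\alpha|}\exp(\beta\|w\|_1)\|\psi\|_\infty .
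\]
By \eqref{eq:poly},
\[
\E h(W')-\E h(W)=\sum_{0<|\alpha|<m}e_\alpha\E\,\partial^\alpha h(W)
+\Big[\E\widetilde h(W')-\sum_{|\alpha|<m}e_\alpha\E\,\partial^\alpha\widetilde h(W)\Big].
\]
By \eqref{eq:big}, the bracket has modulus at most $(C\lambda/\beta)^m\|\psi\|_\infty$. Since $(\lambda/\beta)^2\le CM^3k/B\le Cc_1/\Theta$, this is at most $\Theta^{-m/2}\|\psi\|_\infty$ for small $c_1$. Together with \eqref{eq:der} and \eqref{eq:small}, we get
\[
\Big|\int\psi\,d(P'-P)\Big|\le2\epsilon\|\psi\|_{L^2(P)}+\Theta^{-\sigma}\|\psi\|_\infty .
\]
This extends to bounded Borel $\psi$ by approximation in $L^2(P+P')$ with the same uniform bound. Take $\psi=d(P'-P)/d(P+P')$ and $\Lambda=\int\psi^2\,d(P+P')$. Then $\Lambda\le2\epsilon\sqrt\Lambda+\Theta^{-\sigma}$, so $\Lambda\le4\epsilon^2+2\Theta^{-\sigma}\le66k^2\Theta^{-\sigma}$. Finally, $H^2(P,P')\le\Lambda$.
\end{proof}

\begin{proposition}\label{prop:lower}
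There is a constant $c_2$ such that the following hold.
\begin{enumerate}
\item[(a)] For fixed $K,L,M$, we have $T^*\ge c'N^{\tau(K)}$.
\item[(b)] Let $N\ge20KLM$ and $1\le k\le K$. Put
\[
\sigma=\tau_0(k),\qquad\Theta=\frac{c_2N(K-k+1)}{KkLM^4}.
\]
If $\Theta\ge16$ and $\Theta^{\sigma-1}\ge k^2$, then $T^*>\Theta^\sigma/(6600k^2)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $c_2=\min\{c_1/40,1/20\}$. In (a) we may assume that $N$ is large, and we take $k=K$, $\sigma=\tau(K)$ and $\Theta=c'N$ with $c'$ small. In both cases put
\[
B=\Big\lfloor\frac{N(K-k+1)}{20KLM}\Big\rfloor\ge K-k+1.
\]
By \eqref{eq:range}, the conditions on $\sigma$ and $\Theta$ in Lemma~\ref{lem:pair} hold.

Fix any bank. Separately for each $\ell$, remove $2B$ blocks from $\Nset$ one after another, each dominating all the columns of $\phi^\ell$ that remain. Call an index \emph{heavy} if it is removed for some $\ell$, and \emph{light} otherwise. There are at most $2BLM\le N(K-k+1)/(10K)$ heavy indices. For each $\ell$, choose a block of light indices that dominates all the light columns of $\phi^\ell$. Call its columns $u^\ell_1,\dots,u^\ell_M$, padding with zeros. Every light column is then $\phi^\ell_n=\sum_iv^\ell_{n,i}u^\ell_i$ with $v^\ell_n\in[-1,1]^M$.

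By Markov's inequality, $\Kset$ has at least $k$ light elements with probability at least $0.9$. On this event, choose a uniformly random $k$-set $S$ of them, and reveal $Q=\Kset\setminus S$ to the estimator. The probability of a given outcome $(Q,S)$ depends only on $Q$. So, given $Q$, the set $S$ is uniform among the $k$-sets of light indices outside $Q$. There are at least $(N/2k)^k$ such \emph{candidates}. For each $\ell$, at least $B$ of the removed blocks avoid $Q$.

Assign to each candidate the vector with coordinates $\sum_{n\in S}(v^\ell_n)^\alpha\in[-k,k]$, indexed by the features $(\ell,\alpha)$ of order less than $\sigma$. We claim that these vectors are covered by at most $\frac1{10}(N/2k)^k$ boxes with side lengths $4k\Theta^{(|\alpha|-\sigma)/2}$.

Granting the claim, assign each candidate to one box and pair the candidates within each box. At most a tenth remain unpaired. Lemma~\ref{lem:pair} applies to each pair and each matrix. Total variation is at most $H$, and $H^2$ is subadditive over independent observations. So if $T\le\Theta^\sigma/(6600k^2)$, the data under two paired candidates are within $0.1$ in total variation. The success probability is then at most $0.1+0.1+(1+0.1)/2<0.9$, as required. We now prove the claim.

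\smallskip\noindent\textbf{Case (b).}
A coordinate of order $r$ needs $\lceil\frac12\Theta^{(\sigma-r)/2}\rceil\le\Theta^{(\sigma-r)/2}$ intervals. By the definition of $\tau_0(k)$, the product of these bounds is $\Theta^k$. Since $\Theta\le N/(20k)$, the claim follows.

\smallskip\noindent\textbf{Case (a).}
We use Vitushkin's counting argument (see \cite{YC}). Let $A\subset\R^{d(\sigma)}$ be the image of $[-1,1]^{MK}$ under the power sums $z_1^\alpha+\dots+z_K^\alpha$. Consider a grid with the given side lengths. We show that $A$ meets at most $C'\Theta^{K/L}$ cells.

For a set $I$ of coordinates, an \emph{$I$-flat} is obtained by fixing those coordinates at grid values. Call $I$ \emph{free} if the gradients of its power sums are generically independent. If $I$ is not free, the projection of $A$ onto the coordinates in $I$ is a null set by Sard's theorem. After a translation of the grid, $A$ therefore meets $I$-flats only for free $I$. A free set has at most $\rho_K(s)$ members of order less than $s$. Hence
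\[
\sum_{\alpha\in I}(\sigma-|\alpha|)\le\int_0^\sigma\rho_K(s)\,ds=2K/L,
\]
and $A$ meets at most $C'\Theta^{K/L}$ flats in all.

The preimage of a flat in the cube is defined by a bounded number of polynomial equations and inequalities of bounded degree, in a bounded number of variables. Such a set has a bounded number of connected components, by the Oleinik--Petrovsky--Thom--Milnor bound \cite{BPR}. So $A$ meets each flat in at most $C'$ components.

If a closed cell meets $A$, take a face of least dimension that meets $A$, allowing the cell itself. Its relative boundary misses $A$. Its relative interior therefore contains a whole component of the intersection of $A$ with the flat spanned by the face. Distinct faces have disjoint relative interiors, and each face belongs to at most $2^{d(\sigma)}$ cells. This proves the bound on cells.

Taking the product over $\ell$ gives at most $C'\Theta^K$ boxes, with $C'$ independent of $\Theta$. The claim follows when the constant in $\Theta=c'N$ is small enough.
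\end{proof}

\subsubsection{The optimal number of time-steps}

Our first theorem gives the order of $T^*$ for a fixed number of anomalies.

\begin{theorem}\label{thm:fixed}
For fixed $K,L,M$ and all $N>K$,
\[
c'N^{\tau(K)}\le T^*\le C'N^{\tau(K)}.
\]
The upper bound is attained by Algorithm~\ref{alg:cm} with a Gaussian bank.
\end{theorem}

There is no logarithmic factor. Sparse, multiscale or algebraic designs can improve on a Gaussian bank by at most a constant factor.

\begin{proof}
Combine Propositions~\ref{prop:upper}(a) and \ref{prop:lower}(a).
\end{proof}

The next theorem lets all the parameters grow, and determines the exponent up to a constant factor.

\begin{theorem}\label{thm:dich}
Define
\[
\chi=\begin{cases}
1+K/(LM^{q}),\ \text{ where }q=\max R, & \text{if the pair is Gaussian-type},\\[2pt]
\min\big\{r\in\mathbb N: Lr\binom{M+r}{r}\ge K\big\}, & \text{otherwise}.
\end{cases}
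\]
Fix $\varepsilon>0$. If $N\ge C'$ and $KLM^4\le N^{1-\varepsilon}$, then
\[
c'\chi\log N\le\log T^*\le C\chi\log N.
\]
\end{theorem}

For fixed $L$ and $M$, the two cases give $\chi\asymp K$ and $\chi\asymp K^{1/(M+1)}$. No intermediate behavior occurs, and no genericity assumption on the distributions is needed.

\begin{proof}
\textbf{Upper bound.}
We apply Proposition~\ref{prop:upper}(b). For a Gaussian-type pair, take $D=\min\{\lceil K/2\rceil,L\binom{M+q-1}{q}\}$ features of order $q$, and let $\sigma=q+2K/D\le6\chi$.

For any other pair, Lemma~\ref{lem:cum} gives, for each $0\le i\le\chi$, an order $r\in(gi,g(i+1)]$ with $|\Delta_r|\ge c$. These orders are at most $2g\chi$, and together they have at least
\[
L\sum_{i=0}^{\chi}\binom{M+i-1}{i}=L\binom{M+\chi}{\chi}\ge K/\chi
\]
features. Take $\lceil K/(2\chi)\rceil$ of these features, and let $\sigma=(2g+4)\chi$.

In both cases $\sum_{a\in\calA}(\sigma-|a|)\ge2K$, $\delta\ge c$ and $\Gamma\le CN^2$. Hence $\log T^*\le C\chi\log N$.

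\smallskip\noindent\textbf{Lower bound.}
Proposition~\ref{prop:lower}(b) with $k=1$ gives $T^*\ge cN^\varepsilon$. Now take $k=\lceil K/2\rceil$ and $\sigma=\tau_0(k)$, so that $\Theta\ge c_2N^\varepsilon\ge N^{\varepsilon/2}$. If $\sigma\ge1+8/\varepsilon$, the proposition applies again and gives $T^*\ge N^{\varepsilon\sigma/4}/6600$. Whatever the size of $\sigma$, we thus have $\log T^*\ge c'\sigma\log N$.

It remains to compare $\sigma$ with $\chi$, using $K\le L\int_0^\sigma d(s)\,ds$. For a Gaussian-type pair, $d(s)\le2M^q$, so $\sigma\ge\max\{1,K/(2LM^q)\}\ge\chi/3$. For any other pair, $r=\lceil\sigma\rceil$ satisfies $K\le Lr\binom{M+r}{r}$, so $\chi\le r\le2\sigma$.
\end{proof}

Finally, the water level remains the exact first-order exponent when $K$ grows more slowly than every power of $N$.

\begin{theorem}\label{thm:sharp}
Fix $L$ and $M$. Then $\tau(K)=\tau_0(K)$ for all large $K$. If $\inf_{r\in R}|\Delta_r|>0$, then for all $1\le K<N$,
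\[
\big|\log T^*-\tau(K)\log N\big|\le C'\tau(K)\log(2K).
\]
If in addition $R$ has natural density $\vartheta>0$, then for $K\to\infty$ with $K=N^{o(1)}$,
\[
\log T^*=(1+o(1))\left(\frac{2\,(M+1)!\,K}{\vartheta L}\right)^{1/(M+1)}\log N.
\]
\end{theorem}

The condition on $\Delta_r$ holds for every Gaussian-type pair. It also holds whenever both distributions have integer moments, since their cumulants are then integers.

\begin{proof}
For a Gaussian-type pair, $d(s)$ is bounded. For any other pair, $R$ has bounded gaps by Lemma~\ref{lem:cum}, so $d(s)\asymp s^M$ as $s\to\infty$ and $\tau_0(K)\asymp K^{1/(M+1)}$. In both cases there is a $K_0$ such that, for $K\ge K_0$, the number $\sigma=\tau_0(K)$ satisfies $\sigma\ge2$ and $Ld(\sigma)\le K/2$. Lemma~\ref{lem:rank} then gives $\rho_K=d$ on $[0,\sigma]$, so $\tau(K)=\sigma$.

For $K<K_0$, the estimate follows from Theorem~\ref{thm:fixed}. Let $K\ge K_0$. Proposition~\ref{prop:upper}(b) applies to the set of all features of order less than $\sigma$, and $\Gamma\le C'K^2$ by \eqref{eq:range}. This gives the upper estimate. For the lower estimate, apply Proposition~\ref{prop:lower}(b) with $k=K$, so that $\Theta=c'N/K^2$. Its hypotheses hold if $N\ge C'K^4$. For smaller $N$ we have $\log N\le C'\log(2K)$, and $T^*\ge1$ suffices.

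If $R$ has density $\vartheta$, then $d(s)\sim\vartheta s^M/M!$. Integrating gives $2K\sim L\vartheta\,\tau_0(K)^{M+1}/(M+1)!$, which proves the last claim.
\end{proof}

\section{Examples}
\label{sec:examples}

Table~\ref{tab:ex} evaluates the exponent for one stored matrix. Its first three rows are the pairs used in the experiments of \cite{DGH}. In the last row the anomalies are random signs. Their even cumulants are, up to sign, the tangent numbers $1,2,16,272,\dots$, so $R=\{4,6,8,\dots\}$. The entries are solutions of \eqref{eq:wf}, not simulation results. In each case $d(\tau_0(K))\le K$, so $\tau(K)=\tau_0(K)$ by Lemma~\ref{lem:rank}.

\begin{table}[h]
\centering
\caption{The exponent in $T^*\asymp N^\tau$ for $L=1$, rounded to one decimal.}
\label{tab:ex}
\begin{tabular}{|c|c|c|r|r|r|r|}
\hline
 & & & \multicolumn{2}{c|}{$M=1$} & \multicolumn{2}{c|}{$M=2$}\\
$\calD_1$ & $\calD_2$ & $R$ & $K=100$ & $K=1000$ & $K=100$ & $K=1000$\\ \hline
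$\calN(0,1)$ & $\calN(7,1)$ & $\{1\}$ & 201.0 & 2001.0 & 101.0 & 1001.0\\
$\calN(7,1)$ & $\calN(0,10)$ & $\{1,2\}$ & 101.5 & 1001.5 & 41.6 & 401.6\\
$\calN(7,1)$ & $\calN(7,10)$ & $\{2\}$ & 202.0 & 2002.0 & 68.7 & 668.7\\
$\calN(0,1)$ & $\pm1$ & $\{4,6,\dots\}$ & 31.3 & 92.4 & 13.3 & 28.3\\ \hline
\end{tabular}
\end{table}

The random signs have the same mean and variance as the prevalent variables. Yet, for large $K$ and $N\to\infty$, they are much easier to locate than a shift of seven standard deviations. With one stored row their exponent is asymptotic to $\sqrt{8K}$, against $2K+1$ for the shift.

For a Gaussian shift the general formula is $\tau=1+2K/(LM)$, or $\frac{LM}{2}\log(T/N)\approx K\log N$. This special case agrees with the sum-rate condition expected from the multiple-access viewpoint of \cite{JKR}.

The rank correction matters for small $K$. For $K=L=M=1$ and the second pair in the table, \eqref{eq:wf} gives $5/2$, whereas $\tau=3$. The reason is that the first power sum of a single number determines the second.

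Finally, \eqref{eq:range} shows that the exponent tends to $r_0$ as $L$ grows. The higher cumulants matter because memory is scarce.

\section{Conclusion}
\label{sec:conclusion}

We determined the number of time-steps needed for compressed anomaly detection with a small bank of stored matrices. Every order at which the cumulants differ contributes through a water-filling law, and Gaussian matrices are optimal for a fixed number of anomalies. Gaussian-type pairs have an exponent linear in $K$, and all other pairs in our class have an exponent of order $K^{1/(M+1)}$.

These results concern sample complexity. Unlike the algorithms of \cite{DGH}, Algorithm~\ref{alg:cm} searches over all $K$-sets and uses the cumulants of both distributions. We do not know the best exponent for efficient algorithms, or for unknown distributions. When $K$ is a fixed power of $N$, we have found the exponent only up to a constant factor. It would be interesting to know whether Gaussian matrices attain the optimal constant there.

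\section*{Appendix}
The main notation is collected below.
\begin{center}
\begin{tabular}{r|l}
$N,\ \Nset$ & Number of random variables, and their index set\\
$K,\ \Kset$ & Number of anomalies, and their index set\\
$M,\ L$ & Rows per matrix, and number of stored matrices\\
$T^*$ & Least number of time-steps over all banks and estimators\\
$\calD_1,\ \calD_2$ & Prevalent and anomalous distributions\\
$\Delta_r,\ R,\ r_0$ & Cumulant differences, the orders where they are nonzero, the least such order\\
$p_a(S)$ & Power sum of the columns in $S$ for the feature $a=(\ell,\alpha)$\\
$d(s),\ \rho_k(s)$ & Number and generic rank of the power sums with order in $R\cap[1,s)$\\
$\tau,\ \tau_0$ & Water level with and without the rank correction
\end{tabular}
\end{center}

\end{document}
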